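# A short proof of two theorems on relaxation in greedy approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give one short proof of the two main theorems of V. Temlyakov's paper *Relaxation in greedy approximation*. The first says that the greedy algorithms GAWR (with a constant weakness parameter $t>0$) and XGAR converge in every uniformly smooth real Banach space if the relaxation parameters tend to zero and have a divergent sum. The second gives the rate of convergence of the Weak Greedy Algorithm with Free Relaxation when the modulus of smoothness has power type $q\in(1,2]$. We obtain both by substituting parameters into a single inequality, which is proved by telescoping. No nonlinear recurrence has to be solved.

## 1. Introduction

Throughout, $X$ is a nonzero real Banach space and $\mathcal D$ is a dictionary, that is, a subset of the unit ball with dense linear span and with $\mathcal D=-\mathcal D$. Its closed convex hull is $A_1(\mathcal D)$. For $F\in X'$ put $\|F\|_{\mathcal D}:=\sup_{g\in\mathcal D}F(g)$. For $x\ne0$, the symbol $F_x$ stands for a norming functional: $\|F_x\|=1$ and $F_x(x)=\|x\|$. We put $F_0:=0$, so that the algorithms remain defined when a residual vanishes.

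The following three algorithms come from [T2]. Given $f\in X$, each starts from $G_0:=0$ and builds approximants $G_k$ with residuals $f_k:=f-G_k$. The parameters are a weakness sequence $\tau=\{t_k\}\subset[0,1]$ and a relaxation sequence $\mathbf r=\{r_k\}\subset[0,1)$. A constant weakness sequence is denoted by its value $t\in(0,1]$. All statements apply to every realization of the algorithm in question.

**Greedy Algorithm with Weakness and Relaxation (GAWR$(\tau,\mathbf r)$).** At step $k\ge1$:

1). Select $\varphi_k\in\mathcal D$ with
$$F_{f_{k-1}}(\varphi_k)\ge t_k\|F_{f_{k-1}}\|_{\mathcal D}.\tag{1.1}$$

2). Let $G_k$ be a point nearest to $f$ in $\{(1-r_k)G_{k-1}+\lambda\varphi_k:\lambda\ge0\}$.

**$X$-Greedy Algorithm with Relaxation (XGAR$(\mathbf r)$).** At step $k\ge1$, let $G_k$ be a point nearest to $f$ in $\{(1-r_k)G_{k-1}+\lambda g:\lambda\ge0,\ g\in\mathcal D\}$.

**Weak Greedy Algorithm with Free Relaxation (WGAFR).** At step $k\ge1$:

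1). Select $\varphi_k\in\mathcal D$ satisfying (1.1).

2). Let $G_k$ be a point nearest to $f$ in $\{(1-w)G_{k-1}+\lambda\varphi_k:w\in\mathbb R,\ \lambda\ge0\}$.

The geometry of $X$ enters through the modulus of smoothness
$$\rho(u):=\sup_{\|x\|=\|y\|=1}\Big(\tfrac12\big(\|x+uy\|+\|x-uy\|\big)-1\Big).$$
This function is even and convex, and $\rho(0)=0$. Hence it is nonnegative and nondecreasing on $[0,\infty)$. Uniform smoothness means that $\rho(u)=o(u)$ as $u\to0$.

The error bounds involve numbers $\varepsilon\ge0$, $A>0$ and an element $f^\varepsilon\in X$ such that
$$\|f-f^\varepsilon\|\le\varepsilon,\qquad f^\varepsilon/A\in A_1(\mathcal D).\tag{1.2}$$
They exist for every $f$ and every $\varepsilon>0$: approximate $f$ by a finite sum $f^\varepsilon=\sum a_jg_j$ with $g_j\in\mathcal D$, and take $A>\sum|a_j|$.

Our aim is to prove Theorems 1.1 and 1.2 of [T2]. We state the second with an explicit constant.

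**Theorem 1.1.** *Suppose that $X$ is uniformly smooth, $t\in(0,1]$, and the numbers $r_k\in[0,1)$ satisfy $r_k\to0$ and $\sum_k r_k=\infty$. Then, for every dictionary and every $f\in X$, the residuals of the GAWR$(t,\mathbf r)$ and of the XGAR$(\mathbf r)$ tend to zero in norm.*

**Theorem 1.2.** *Suppose that $\rho(u)\le\gamma u^q$ for $u\ge0$, where $1<q\le2$, and put $p:=q/(q-1)$. If (1.2) holds, then the WGAFR with any weakness sequence satisfies*
$$\|f_m\|\le\varepsilon+2(1+2\gamma)^{1/q}(\|f\|+A)\Big(1+\sum_{k=1}^m t_k^p\Big)^{-1/p}.\tag{1.3}$$
*In particular, with $C(q,\gamma):=8(1+2\gamma)^{1/q}$,*
$$\|f_m\|\le\max\Big(2\varepsilon,\ C(q,\gamma)(A+\varepsilon)\Big(1+\sum_{k=1}^m t_k^p\Big)^{-1/p}\Big).\tag{1.4}$$

Earlier proofs bound $\|f_k\|$ by a nonlinear function of $\|f_{k-1}\|$ and then study the resulting recurrence. We follow instead the quantity $\max(S_k\|f_k\|,c)$, with suitable weights $S_k$ and a constant $c$. Its increments have a bound that does not involve the residuals, so it is enough to add them up.

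Section 2 contains the complete proof of both theorems and uses no outside results. In Section 3 we read off some further results from the same inequality. In Section 4 we compare the proof with earlier ones and indicate where its ingredients come from.

## 2. Convergence of the GAWR and rate of convergence of the WGAFR

The first lemma is standard when $c=\|x\|$. We need it for an arbitrary $c$.

**Lemma 2.1.** *Let $x,y\in X$ and $\eta\ge0$ satisfy $F_x(y)\le\eta$. Then for every $c>0$*
$$\|x+y\|\le\max(\|x\|,c)+\eta+2c\rho(\|y\|/c).$$

*Proof.* Write $x=\|x\|e$ with $\|e\|=1$, and put $L:=c+\eta+2c\rho(\|y\|/c)$. The function $h(a):=\|ae+y\|$ is convex. By this and the definition of $\rho$,
$$2h(0)\le h(c)+h(-c)\le2c+2c\rho(\|y\|/c).$$
Thus $h(0)\le L$, which settles the case $x=0$. If $x\ne0$, then $h(-c)\ge F_x(ce-y)\ge c-\eta$, so $h(c)\le L$ as well. Hence $h\le L$ on $[0,c]$ by convexity, and $h(a)\le L+a-c$ for $a>c$ by the triangle inequality. Take $a=\|x\|$. $\square$

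**Lemma 2.2.** *Assume (1.2). Let $t_k\in[0,1]$, $u_k\ge0$ and $B\ge t_k\|f\|+A$ for all $k$. Put*
$$S_0:=1,\qquad S_k:=S_{k-1}+t_ku_k,\qquad r_k:=t_ku_k/S_k.$$
*Let $G_0=0$, $G_k\in X$ and $f_k=f-G_k$. Suppose that for each $k\ge1$ some $\varphi_k\in\mathcal D$ satisfies (1.1) and*
$$\|f_k\|\le\|f-(1-r_k)G_{k-1}-\lambda\varphi_k\|\quad\text{for all }\lambda\ge0.\tag{2.1}$$
*Then for every $m$ and every positive $c\ge\|f\|$*
$$\|f_m\|\le\varepsilon+\frac{c}{S_m}\Big(1+2\sum_{k=1}^m\rho\Big(\frac{Bu_k}{c}\Big)\Big).\tag{2.2}$$

*Proof.* Put $x_k:=S_kf_k$ and $y_k:=u_k(t_kf-A\varphi_k)$, so that $\|y_k\|\le Bu_k$. Take $\lambda=Au_k/S_k$ in (2.1) and multiply by $S_k$. Since $(1-r_k)S_k=S_{k-1}$, this gives
$$\|x_k\|\le\|x_{k-1}+y_k\|.$$
The functional $F:=F_{f_{k-1}}$ also serves as $F_{x_{k-1}}$. The bound $F\le\|F\|_{\mathcal D}$ extends from $\mathcal D$ to $A_1(\mathcal D)$ by linearity and continuity, so $F(f)\le A\|F\|_{\mathcal D}+\varepsilon$ by (1.2). Together with (1.1) this yields $F(y_k)\le t_ku_k\varepsilon$. By Lemma 2.1, the numbers $M_k:=\max(\|x_k\|,c)$ satisfy
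$$M_k\le M_{k-1}+t_ku_k\varepsilon+2c\rho(Bu_k/c),\qquad M_0=c.$$
Sum over $k=1,\dots,m$, use $\sum_{k\le m}t_ku_k\le S_m$, and divide by $S_m$. $\square$

*Proof of Theorem 1.2.* The WGAFR satisfies (2.1) whatever the numbers $r_k$ are. Take
$$u_k:=t_k^{p-1},\qquad B:=\|f\|+A,\qquad c:=B\big((1+2\gamma)S_m\big)^{1/q}.$$
Then $t_ku_k=u_k^q=t_k^p$. Hence $S_m=1+\sum_{k\le m}t_k^p$ and
$$2\sum_{k=1}^m\rho(Bu_k/c)\le2\gamma(B/c)^qS_m\le1.$$
So (2.2) gives $\|f_m\|\le\varepsilon+2c/S_m$, which is (1.3). The bound (1.4) follows from $\|f\|\le A+\varepsilon$ and $a+b\le\max(2a,2b)$. $\square$

*Proof of Theorem 1.1.* The GAWR satisfies (1.1) and (2.1) by definition. The XGAR satisfies (2.1) with every $\varphi_k\in\mathcal D$, so for this algorithm we set $t:=1/2$ and pick any $\varphi_k$ satisfying (1.1).

Fix $\varepsilon>0$ and choose $f^\varepsilon$, $A$ as in (1.2). Take
$$S_k:=\prod_{j=1}^k(1-r_j)^{-1},\qquad u_k:=r_kS_k/t,\qquad B:=\|f\|+A,\qquad c:=\varepsilon S_m.$$
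Then $S_k-S_{k-1}=r_kS_k=tu_k$, as Lemma 2.2 requires. Also $S_m\ge\sum_{k\le m}r_k\to\infty$, so $c\ge\|f\|$ for large $m$.

Since $r_k\to0$ and $\rho(u)=o(u)$, we can write $\rho(Br_k/(t\varepsilon))=\delta_kr_k$ with $0\le\delta_k\to0$. By convexity of $\rho$ we have $\rho(Bu_k/c)\le(S_k/S_m)\delta_kr_k$ for $k\le m$. So (2.2) gives
$$\|f_m\|\le2\varepsilon+2\varepsilon\sum_{k=1}^m\delta_k\frac{S_k-S_{k-1}}{S_m}.$$
The last sum tends to zero: for fixed $N$, its first $N$ terms are $O(1/S_m)$, and the others add up to at most $\sup_{k>N}\delta_k$. Thus $\limsup_m\|f_m\|\le2\varepsilon$ for every $\varepsilon>0$. $\square$

## 3. Some remarks

Nothing in this section is needed for Theorems 1.1 and 1.2. We show that several related results are also cases of (2.2). Throughout, $\varepsilon$ and $A$ are as in (1.2).

**Remark 3.1 (rate of convergence of the GAWR).** Let $\rho(u)\le\gamma u^q$ with $1<q\le2$, and let $r_k=2/(k+2)$. For the GAWR$(t,\mathbf r)$ we have $S_k=(k+1)(k+2)/2$ and $u_k=(k+1)/t$. For $m\ge1$ take
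$$B:=t\|f\|+A,\qquad c:=(B/t)(m+1)\big((1+2\gamma)m\big)^{1/q}.$$
Then $2\sum_{k\le m}\rho(Bu_k/c)\le1$, and (2.2) gives
$$\|f_m\|\le\varepsilon+4(1+2\gamma)^{1/q}(\|f\|+A/t)\,m^{-1+1/q}.$$
For the XGAR$(\mathbf r)$ this holds with every $t\in(0,1)$, and so with $t=1$. This is Theorem 2.3 of [T2], obtained without the lemma on sequences (Lemma 2.3) used there.

**Remark 3.2 (the WGAFR and a general modulus of smoothness).** Taking $c=B=\|f\|+A$ in (2.2), we get for the WGAFR and arbitrary $u_k\ge0$
$$\|f_m\|\le\varepsilon+B\,\frac{1+2\sum_{k\le m}\rho(u_k)}{1+\sum_{k\le m}t_ku_k}.\tag{3.1}$$
Suppose that for every $\theta\in(0,1/2]$ there are $u_k\ge0$ with $\rho(u_k)\le\theta t_ku_k$ and $\sum_k t_ku_k=\infty$. Then $\limsup_m\|f_m\|\le\varepsilon+2\theta B$. Letting $\theta\to0$ and then $\varepsilon\to0$ proves convergence for every $f\in X$. This contains Theorem 3.1 of [T2], whose hypothesis provides such numbers $u_k$ as roots of $\rho(u)=\theta t_ku$.

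**Remark 3.3 (the GAWR with a variable weakness sequence).** The results of [T2] on the GAWR concern a constant $t$. Our proof of Theorem 1.1 also works with $t_k\in(0,1]$ in place of $t$, provided that
$$\sum_k r_k=\infty\qquad\text{and}\qquad\rho(Kr_k/t_k)=o(r_k)\ \text{ for every }K>0.$$
Indeed, take $u_k:=r_kS_k/t_k$ and write $\rho(Br_k/(t_k\varepsilon))=\delta_kr_k$. The rest is unchanged.

If $\rho(u)\le\gamma u^q$ with $1<q\le2$, then $\rho(Kr_k/t_k)\le\gamma K^qr_k(r_k/t_k^p)^{q-1}$. In such a space the GAWR$(\tau,\mathbf r)$ therefore converges whenever $\sum_k r_k=\infty$ and $r_k/t_k^p\to0$.

**Remark 3.4 (other algorithms).** The Weak Chebyshev Greedy Algorithm of [T1] selects $\varphi_k$ by (1.1) and takes for $G_k$ a best approximant from $\operatorname{span}(\varphi_1,\dots,\varphi_k)$. It satisfies (2.1) for all $r_k$, so Theorem 1.2 and (3.1) hold for it with the same proofs.

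They also hold for all Weak Biorthogonal Greedy Algorithms of [DeT]. This class is defined by (1.1) together with
$$\|f_k\|\le\inf_{\lambda\ge0}\|f_{k-1}-\lambda\varphi_k\|,\qquad F_{f_k}(G_k)=0.$$
In the proof of Lemma 2.2 one now uses $y_k:=u_k(t_kf_{k-1}-A\varphi_k)$. The first condition gives $\|x_k\|\le\|x_{k-1}+y_k\|$. It also gives $\|f_{k-1}\|\le\|f\|$, whence $\|y_k\|\le Bu_k$. The second gives $F(f_{k-1})=F(f)$, whence $F(y_k)\le t_ku_k\varepsilon$. These three inequalities are all that the proof uses.

## 4. Discussion

Relaxed greedy approximation of elements of $A_1(\mathcal D)$ goes back to Jones [J] and Barron [B] in Hilbert spaces, and to Donahue, Gurvits, Darken and Sontag [DGDS] in Banach spaces. Barron, Cohen, Dahmen and DeVore [BCDD] treated arbitrary elements of a Hilbert space. Temlyakov [T2] then proved the Banach space theorems considered here.

The proofs in [T2] start from one-step estimates containing a term of the form $\rho(\,\cdot\,/\|f_{k-1}\|)$. This term deteriorates as the residual becomes small, and each theorem handles it by a separate argument. For Theorem 1.1, one first proves $\liminf\|f_m\|=0$ by contradiction. One then controls the intervals of indices on which the error exceeds an implicitly defined threshold. For Theorem 1.2, one sets aside the cases $A<\varepsilon$ and $\|f_m\|\le2\varepsilon$ and chooses a step size depending on $\|f_{k-1}\|$. The resulting inequality is raised to the power $p$, and a lemma on recurrences $a_k\le a_{k-1}(1-b_ka_{k-1})$ finishes the proof. The same scheme is followed in the book [T3, Chapter 6] and in the extension to complex spaces [GT].

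The simplest earlier proof of Theorem 1.2 known to us is that of Dereventsov and Temlyakov [DeT, Theorem 5.2]. It shortens the one-step estimate by using the biorthogonality $F_{f_k}(G_k)=0$, which rests on a further lemma about best approximation. The case distinction, the residual-dependent step size and the recurrence remain. That proof gives a smaller constant in (1.4), namely $4(2\gamma)^{1/q}$. It does not cover Theorem 1.1, because prescribed relaxation does not ensure biorthogonality.

The proof in Section 2 needs no biorthogonality, no monotonicity of $\|f_k\|$, and no lemma on recurrences. Small residuals are dealt with once, by the convexity argument in Lemma 2.1. After that the two theorems differ only in the choice of $u_k$ and $c$.

Several ingredients are borrowed.

- The case $c=\|x\|$ of Lemma 2.1 is the usual smoothness inequality; see [GT, Lemma 2.1].
- The comparison step $\lambda=r_kA/t_k$ and the bound for $F(y_k)$ are taken from the proof of Lemma 2.2 in [T2].
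- Bounding a sum whose terms do not point along the preceding partial sum is the idea of Blackwell's approachability theorem [Bl] and of Novikoff's perceptron bound [N].
- Weights such as $S_k=\prod_{j\le k}(1-r_j)^{-1}$ are familiar from the analysis of the Frank–Wolfe method for smooth objectives; see [FG]. The conditions on $\mathbf r$ in Theorem 1.1 are known there as the open loop rule; see [DH] and [X].

The argument closest to ours is Ivanov's proof of the approximate Carathéodory theorem [I]. He estimates equal-weight averages approximating a point of a convex hull in a uniformly smooth space. He too passes to unnormalized sums and fixes a level depending on the final index. He then locates the last index at which the sum lies below that level and multiplies the one-step estimates from there on. Lemma 2.1 replaces this by an additive inequality valid at every step. The contribution of the present paper is this additive form, together with the observation that arbitrary weights turn it into the single estimate (2.2), from which both theorems follow.
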